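\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cl}{\overline{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DP}[2]{\langle #1, #2\rangle}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}

\title[Conformal mirror descent up to the boundary]{Conformal mirror descent up
to the boundary:\\ a generator-free rate on polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

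\begin{abstract}
Conformal mirror descent, due to Kainth, Wong and Rudzicz, is the gradient flow
in the metric of a $\lambda$-logarithmic divergence. Its known $O(1/t)$ rate
concerns an average of the trajectory and a strictly convex objective with an
interior minimizer. For $\lambda<0$ and any steep generator on a polyhedron, we
prove the rate $O(1/t)$ for the trajectory itself and for every differentiable
convex objective with bounded sublevel sets. The minimizers may lie on the
boundary, and the asymptotic constant depends neither on the generator nor on the
initial point. The order $1/t$ is optimal. The result characterizes polytopes: on
every other bounded convex domain, convergence can be arbitrarily slow even for a
linear objective. We prove the same rate in discrete time. We also show that, on
polyhedra, the $O(\log k/k)$ rate of ordinary mirror descent with an exponentially
concave barrier improves asymptotically to $O(1/k)$.
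\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A convex function determines both a divergence and a Riemannian metric. This
observation is basic to information geometry \cite{A16}, and it is also the
principle behind {\it mirror descent} \cite{NY83,BT03}, whose continuous time
version is a Hessian gradient flow \cite{ABB04}. The standard guarantee bounds the
error by the divergence between a minimizer and the initial point, divided by the
elapsed time. Constrained problems, however, tend to have their solutions on the
boundary, where the divergence may be infinite. For a barrier $\varphi$ such that
$e^{-\varphi/\nu}$ is concave for some $\nu>0$, the known general rate after $k$
steps is $O(\log k/k)$. We refer to Lu, Freund and Nesterov \cite{LFN18} for a
special case, and to De Marchi, Malitsky and Taylor \cite{DMT26} for the general
result and for an example showing that it cannot be improved in general.

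Exponentially concave functions also generate the {\it logarithmic divergences} of
Pal and Wong \cite{PW18}, whose dualistic geometry has constant curvature
$\lambda$ \cite{W18,WZ22}. Kainth, Wong and Rudzicz \cite{KWR24} studied the
associated gradient flow $(\theta_t)$ under the name {\it conformal mirror
descent}. For a convex objective $f$ with a minimizer $\theta^*$ in the open domain
$\Theta$, their convergence theorem \cite[Section 3.2]{KWR24} states that
\begin{equation}\label{eqn:KWR}
f(\hat\theta_t)-f(\theta^*)\le\frac{\B_{\Phi_\lambda}[\theta^*:\theta_0]}{\tau_t},
\qquad \tau_t=\int_0^te^{\lambda\varphi(\theta_s)}\,\mathrm{d}s .
\end{equation}
Here $\varphi$ is the generator, $\B_{\Phi_\lambda}$ is the Bregman divergence of
$\Phi_\lambda=\frac1\lambda(e^{\lambda\varphi}-1)$, and $\hat\theta_t$ is a weighted
average of the trajectory. For strictly convex $f$ they deduce the rate $O(1/t)$,
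using that $e^{\lambda\varphi(\theta_t)}$ has a positive limit. If $\lambda<0$ and
the minimizer is on the boundary, this factor typically tends to zero. The clock
$\tau_t$ can then grow like an arbitrarily small power of $t$
(Example~\ref{eg:clock}), so \eqref{eqn:KWR} gives no common rate.

We determine the bounded domains on which the rate $O(1/t)$ survives. After
preparations in Section~\ref{sec:background}, we prove our main result in
Section~\ref{sec:polyhedra} (Theorem~\ref{thm:main}). Let $\cl$ be a polyhedron,
let $\lambda<0$, and let $f$ be convex and differentiable with bounded sublevel
sets. Then, for {\it every} generator satisfying the usual steepness condition at
the boundary and {\it every} initial point,
\begin{equation}\label{eqn:intro}
\limsup_{t\to\infty}\ t\,\Big(f(\theta_t)-\inf_\Theta f\Big)\le\frac{C}{|\lambda|}.
\end{equation}
The constant $C$ depends only on $\Theta$ and on the set of minimizers in $\cl$,
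and only on $\Theta$ if the minimizer is unique. No averaging is needed, and $f$
need not be strictly convex or Lipschitz. The bound $C/(|\lambda|t)$ holds at all
times if the initial error is below a threshold which is again independent of the
generator. Two discretizations of the flow have the same rate.

The proof does not use a Lyapunov function. We evaluate the tangent planes of the
concave function $e^{\lambda\varphi}$ at reflected points of the trajectory. On a
polyhedron this gives a matrix of bounded nonnegative rank, and we show that a long
period of slow progress would force this rank to be large.

Section~\ref{sec:slow} contains the converse (Theorem~\ref{thm:slow}). On any
bounded convex domain which is not a polytope, a suitable steep generator makes the
flow converge as slowly as we please. In Section~\ref{sec:barriers} we apply the
method to ordinary mirror descent, and remove the logarithm from the asymptotic
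rate of \cite{DMT26} on polyhedra (Theorem~\ref{thm:barrier}).
Section~\ref{sec:discussion} treats further related work and some open questions.

\medskip
{\it Notation}: The components of a vector $y$ are written $y^1,y^2,\ldots$, and
subscripts indicate time or position in a sequence. We write $\DP{\cdot}{\cdot}$
and $|\cdot|$ for the Euclidean inner product and norm, $\mathbf{e}_i$ for the
standard basis vectors, and $\R_+=[0,\infty)$. The Bregman divergence of a
differentiable convex function $\phi$ is
$\B_\phi[x:\theta]=\phi(x)-\phi(\theta)-\DP{\nabla\phi(\theta)}{x-\theta}$.

\section{From gradient flows to descent paths}\label{sec:background}

\subsection{The flow and its discretizations}
Let $\Theta\subset\R^d$ be nonempty, open and convex, and let $\lambda\in\R$. For a
smooth function $\varphi:\Theta\to\R$, put
\[
u=e^{\lambda\varphi},\qquad
\Phi_\lambda=\tfrac1\lambda(u-1)\quad(\lambda\ne0),\qquad \Phi_0=\varphi .
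\]

\begin{definition}[Generators and objectives]
We call $\varphi$ a {\it generator} if $\nabla^2\Phi_\lambda$ is positive definite
on $\Theta$. It is {\it steep} if $|\nabla\Phi_\lambda(\theta)|\to\infty$ whenever
$\theta$ tends to a point of $\partial\Theta$. A function $f:\Theta\to\R$ is an
{\it admissible objective} if it is convex, continuously differentiable, and has
bounded sublevel sets.
\end{definition}

For $\lambda<0$, a generator amounts to a positive smooth function $u$ with
negative definite Hessian. In \cite{KWR24} it is also required that
$1-\lambda\DP{\nabla\varphi(\theta)}{\theta}>0$. For $\lambda<0$ this follows from
the concavity of $u$ once the origin is placed in $\Theta$, and the choice of origin
does not affect the flow. Steepness says that $\Phi_\lambda$ is of Legendre type. If
in addition $\Theta$ is bounded, then $\nabla\Phi_\lambda$ is a bijection from
$\Theta$ onto $\R^d$ \cite[Theorem 26.5]{R70}.

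We extend an admissible $f$ to $\cl$ by lower semicontinuity, allowing the value
$+\infty$. Its value at a boundary point is the limit of $f$ along any segment from
$\Theta$ to that point \cite[Theorem 7.5]{R70}. The extension has compact sublevel
sets. Thus $f_*=\inf_\Theta f$ is finite, and
\[
X_*=\{x\in\cl:f(x)=f_*\}
\]
is nonempty and compact.

Conformal mirror descent \cite{KWR24} is the gradient flow of $f$ for the metric
\[
G_\lambda=\nabla^2\varphi+\lambda\nabla\varphi\nabla\varphi^\top
=u^{-1}\nabla^2\Phi_\lambda .
\]
Equivalently,
\begin{equation}\label{eqn:flow}
\ddt\nabla\Phi_\lambda(\theta_t)=-u(\theta_t)\nabla f(\theta_t).
\end{equation}
The case $\lambda=0$ is the usual mirror flow. Local solutions exist by Peano's
theorem, and we do not need uniqueness. A solution is {\it global} if it is defined
for all $t\ge0$.

For a step size $\delta>0$ and $t\in\{0,\delta,2\delta,\ldots\}$, we also consider
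the schemes
\begin{align}
\nabla\Phi_\lambda(\theta_{t+\delta})
&=\nabla\Phi_\lambda(\theta_t)-\delta u(\theta_t)\nabla f(\theta_t),
\label{eqn:explicit}\\
\nabla\Phi_\lambda(\theta_{t+\delta})
&=\nabla\Phi_\lambda(\theta_t)-\delta u(\theta_t)\nabla f(\theta_{t+\delta}).
\label{eqn:implicit}
\end{align}
The explicit scheme \eqref{eqn:explicit} is proposed, without analysis, in
\cite[Section 3.1]{KWR24}. For it we impose a version of relative smoothness
\cite{BBT17,LFN18}:
\begin{equation}\label{eqn:step}
\delta u(\theta)\B_f[x:\theta]\le\B_{\Phi_\lambda}[x:\theta],\qquad x,\theta\in\Theta .
\end{equation}
This holds, for instance, if $L\Phi_\lambda-f$ is convex and
$\delta L\sup_\Theta u\le1$.

\subsection{Descent paths}
We treat the three dynamics together. The time set $\T$ is either $[0,\infty)$ with
Lebesgue measure, in which case we put $\delta=0$, or $\{0,\delta,2\delta,\ldots\}$
with mass $\delta$ at each point. The measure of $E\subset\T$ is written $|E|$. For
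a path $(\theta_t)_{t\in\T}$ in $\Theta$, assumed continuous when $\delta=0$, let
\[
u_t=u(\theta_t),\qquad \tau_t=\int_{\T\cap[0,t)}u_s\,\mathrm{d}s,\qquad
\eps_t=f(\theta_t)-f_* .
\]

\begin{definition}[Descent path]
We call $(\theta_t)_{t\in\T}$ a {\it descent path} if, for all $r\le t$ in $\T$ and
all $x\in\Theta$,
\begin{equation}\label{eqn:descent}
\B_{\Phi_\lambda}[x:\theta_t]\le\B_{\Phi_\lambda}[x:\theta_r]
+(\tau_t-\tau_r)\big(f(x)-f(\theta_t)\big).
\end{equation}
\end{definition}

Taking $x=\theta_r$ shows that $\eps_t$ is nonincreasing along a descent path.
Taking $r=0$ gives
\begin{equation}\label{eqn:classical}
f(\theta_t)-f(x)\le\frac{\B_{\Phi_\lambda}[x:\theta_0]}{\tau_t},\qquad x\in\Theta,\ t>0.
\end{equation}
The next two lemmas are standard arguments for mirror descent \cite{ABB04,BBT17},
combined with the time change found in \cite{KWR24}.

\begin{lemma}\label{lem:paths}
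The following are descent paths: global solutions of \eqref{eqn:flow}; sequences in
$\Theta$ satisfying \eqref{eqn:explicit}, provided \eqref{eqn:step} holds; and
sequences in $\Theta$ satisfying \eqref{eqn:implicit}. Moreover, any solution of
\eqref{eqn:flow} satisfies \eqref{eqn:descent} on its interval of existence.
\end{lemma}

\begin{proof}
Along the gradient flow $f(\theta_t)$ is nonincreasing, and
\[
\ddt\B_{\Phi_\lambda}[x:\theta_t]=u_t\DP{\nabla f(\theta_t)}{x-\theta_t}
\le u_t\big(f(x)-f(\theta_t)\big).
\]
Integration gives \eqref{eqn:descent}. In discrete time, write $\theta=\theta_t$ and
$\theta'=\theta_{t+\delta}$, and let $g$ be the gradient of $f$ used in the step. The
three-point identity reads
\[
\B_{\Phi_\lambda}[x:\theta']-\B_{\Phi_\lambda}[x:\theta]
=\delta u_t\DP{g}{x-\theta'}-\B_{\Phi_\lambda}[\theta':\theta].
\]
If $g=\nabla f(\theta')$, then $\DP{g}{x-\theta'}\le f(x)-f(\theta')$. If
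$g=\nabla f(\theta)$, then
$\DP{g}{x-\theta'}\le f(x)-f(\theta')+\B_f[\theta':\theta]$, and we use
\eqref{eqn:step}. In both cases \eqref{eqn:descent} holds for a single step. Hence
$f(\theta_t)$ is nonincreasing, and summing over steps gives \eqref{eqn:descent}.
\end{proof}

\begin{lemma}\label{lem:steep}
Let $\lambda\le0$, let $\varphi$ be steep and let $f$ be admissible. Then every
maximal solution of \eqref{eqn:flow} is global, and every descent path satisfies
$\tau_t\to\infty$ and $\eps_t\to0$.
\end{lemma}

\begin{proof}
Fix a closed ball in $\Theta$ with center $x$ and radius $\rho>0$. Since
$\Phi_\lambda$ lies above its tangent plane at $\theta$ on this ball,
\[
\rho|\nabla\Phi_\lambda(\theta)|\le\B_{\Phi_\lambda}[x:\theta]
+\max_{|\xi|=1}\Phi_\lambda(x+\rho\xi)-\Phi_\lambda(x).
\]
Consider a maximal solution or a descent path. It is bounded, because it stays in a
sublevel set of $f$. Suppose that $\tau_t$ is bounded along it. By
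\eqref{eqn:descent} and the last display, $\nabla\Phi_\lambda(\theta_t)$ is bounded.
By steepness, the path then stays in a compact subset of $\Theta$.

The concave function $u$ is bounded above on bounded sets. So a maximal solution with
finite lifetime would have bounded $\tau_t$, and would stay in a compact subset of
$\Theta$, which is impossible. Along a descent path with bounded $\tau_t$ we would
have $\inf_tu_t>0$, which is also impossible. Thus $\tau_t\to\infty$, and
\eqref{eqn:classical} gives $\eps_t\to0$.
\end{proof}

If $\varphi$ is steep and $f$ has a minimizer $x\in\Theta$, the same estimate
confines the path to a compact subset of $\Theta$, for either sign of $\lambda$.
Then \eqref{eqn:classical} gives the rate $O(1/t)$, with a constant depending on the
generator. This argument breaks down at the boundary.

\begin{example}[A slow clock]\label{eg:clock}
Take $\lambda=-1$, $\Theta=(0,1)$, $f(\theta)=\theta$ and
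$u(\theta)=\theta^w(1-\theta)^{1-w}$, where $0<w<1$. Then
$G_{-1}=w(1-w)\theta^{-2}(1-\theta)^{-2}$, so $\theta_t\sim w(1-w)/t$. But $\tau_t$
has order $t^{1-w}$. The bounds \eqref{eqn:KWR} and \eqref{eqn:classical}, extended
to the minimizer $0$, give only $O(t^{-(1-w)})$.
\end{example}

Some condition such as steepness is needed for convergence from every initial point,
even when the objective is strictly convex with an interior minimizer.

\begin{example}[A generator which is not steep]\label{eg:nonsteep}
Let $\Theta$ be the open regular hexagon inscribed in the unit circle, and take
$\lambda=-1$ and $u=1-|\theta|^2$. The flow is
$\dot\theta_t=-\frac12u(\theta_t)\nabla f(\theta_t)$. The angle at a vertex $v$ is
obtuse, so there are $\theta^*\in\Theta$ and $c\in\R^2$ with $v+c\in\Theta$ and
$\DP{c}{v-\theta^*}>0$. Choose a positive definite matrix $A$ with
$A(v-\theta^*)=c$, and let
$f(\theta)=\frac12\DP{\theta-\theta^*}{A(\theta-\theta^*)}$. The Euclidean descent
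curve through $v$ has velocity $-c$ there, so it reaches $v$ from inside $\Theta$.
The conformal flow follows the last piece of this curve, and needs infinite time to
do so because $u(v)=0$. This global solution converges to $v\ne\theta^*$.
\end{example}

\subsection{Two properties of polyhedra}
We say that $\cl$ is a {\it polyhedron of size $n$} if
\[
\cl=\operatorname{conv}\{v_1,\ldots,v_a\}+\operatorname{cone}\{v_{a+1},\ldots,v_n\}.
\]
Every polyhedron has such a representation. For a polytope we may take $n$ to be the
number of vertices. Part (i) of the next lemma is the nonnegative factorization
familiar from Yannakakis' work on slack matrices \cite{Y91}. Part (ii) rests on a
reflection property used for Bregman functions by Pauwels \cite[Lemma 4]{P23}. For
$x\in\cl$, put
\[
U(x)=\{\theta\in\cl:2\theta-x\in\cl\}.
\]

\begin{lemma}\label{lem:polyhedra}
Let $\cl$ be a polyhedron of size $n$ and let $f$ be admissible.
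\begin{enumerate}
\item[(i)] To each affine function $\ell$ which is nonnegative on $\cl$, and to each
$z\in\cl$, one can assign vectors $y(\ell),p(z)\in\R^n_+$ such that
$\ell(z)=\DP{y(\ell)}{p(z)}$.
\item[(ii)] There are $x_1,\ldots,x_K\in X_*$ and $\bar\eps>0$ such that
\[
\{\theta\in\Theta:f(\theta)\le f_*+\bar\eps\}\subset U(x_1)\cup\cdots\cup U(x_K).
\]
The number $K$ depends only on $\Theta$ and $X_*$, and $K=1$ if $X_*$ is a point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y^i=\ell(v_i)$ for $i\le a$ and $y^i=\DP{\nabla\ell}{v_i}$ for $i>a$. Let
$p(z)$ consist of the coefficients in a representation of $z$.

(ii) Describe $\cl$ by finitely many affine inequalities. Those which are active at
$x$ hold at $2\theta-x$ for every $\theta\in\cl$, and the others hold there if
$\theta$ is close to $x$. So $U(x)$ is a neighborhood of $x$ in $\cl$. By compactness,
finitely many of these sets, with $x\in X_*$, cover a relatively open set containing
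$X_*$. This open set contains $\{f\le f_*+\bar\eps\}$ for small $\bar\eps$, because
these compact sets decrease to $X_*$.
\end{proof}

From now on, $K$ and $\bar\eps$ refer to this lemma. Neither involves $\lambda$ or
$\varphi$.

\section{Convergence on polyhedra}\label{sec:polyhedra}

This section proves \eqref{eqn:intro}. Section~\ref{sub:matrix} isolates a statement
about nonnegative vectors. In Section~\ref{sub:convergence} we use it to bound the
time during which the error can stay nearly constant.

\subsection{A bound for nonnegative factorizations}\label{sub:matrix}
Consider a matrix in which each column is nearly constant below the diagonal, while
its diagonal entry is smaller by a definite amount. We show that such a matrix cannot
be large if its nonnegative rank is small. It will be essential that the bound is only
polylogarithmic in the size of the entries.

\begin{lemma}\label{lem:matrix}
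Let $n\ge1$, $M\ge1$ and $\kappa=\frac1{16n}$. Suppose that $y_k,p_k\in\R^n_+$ and
$b_k\in[1,M]$, $1\le k\le N$, satisfy
\begin{equation}\label{eqn:system}
\DP{y_k}{p_k}\le b_k-1,\qquad |\DP{y_j}{p_k}-b_k|\le\kappa\quad\text{for }j>k.
\end{equation}
Then $N\le\big(10n^2\log_2(4nM)\big)^n$.
\end{lemma}

\begin{proof}
Put
\[
L=\log_2(4nM),\qquad q=\lfloor4nL\rfloor+2\le5nL,\qquad R=32n^2M,\qquad
\kappa_r=\frac1{8n}-\frac r{16n^2}.
\]
For $0\le r\le n$, an {\it $r$-system} is a family satisfying \eqref{eqn:system} with
vectors in $\R^r_+$ and with $\kappa_r$ in place of $\kappa$. We prove by induction
that an $r$-system has length $N\le(2nq)^r$. Since $\kappa_n=\kappa$, this implies the
lemma. For $r=0$ all inner products vanish, and $b_1\ge1>\kappa_0$ forces $N\le1$.

Consider an $r$-system with $r\ge1$, and let $Z_k^i=\max_{j\ge k}y_j^i$. This is
nonincreasing in $k$. By nonnegativity,
\begin{equation}\label{eqn:Z}
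Z_k^ip_k^i\le\max_{j\ge k}\DP{y_j}{p_k}\le2M .
\end{equation}
A {\it block} is a set $\{a,\ldots,a'\}$ of $q$ consecutive indices. We say that the
coordinate $i$ {\it collapses} on this block if $Z_{a'}^i\le Z_a^i/R$.

{\it Step 1: some coordinate collapses on every block.} Suppose that none collapses on
$\{a,\ldots,a'\}$. Then $Z_a^i>0$ for all $i$. Dividing each $y_j^i$ by $Z_a^i$ and
multiplying each $p_k^i$ by it, we may assume that $Z_a^i=1$. For $k$ in the block we
then have $y_k\in[0,1]^r$ and, by \eqref{eqn:Z}, $p_k^i\le2MR$. Let
$\rho=1/(8nMR)$, and let $\xi_k=y_{k+1}-y_k$ for $a\le k<a'$. Define
\[
W_k=\{\rho\mathbf{e}_1,\ldots,\rho\mathbf{e}_r\}\cup\{\xi_j:k\le j<a'\}
\subset[-1,1]^r,\qquad a\le k\le a'.
\]
Since $\kappa_r\le\frac1{8n}$, for $a\le k<a'$ we have
\begin{equation}\label{eqn:separate}
\DP{\xi_k}{p_k}\ge\frac12,\qquad
|\DP{w}{p_k}|\le\frac1{4n}\quad\text{for all }w\in W_{k+1}.
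\end{equation}

We now use the determinant exchange argument known from barycentric spanners
\cite{AK08}. Let $V_k>0$ be the largest absolute determinant of $r$ vectors from
$W_k$. Take $w_1,\ldots,w_r\in W_{k+1}$ attaining $V_{k+1}$, and write
$\xi_k=\sum_ic_iw_i$. By \eqref{eqn:separate}, $\sum_i|c_i|\ge2n$, so some
$|c_i|\ge2$. Replacing $w_i$ by $\xi_k$ shows that $V_k\ge2V_{k+1}$. We have
$V_{a'}=\rho^r$, and $V_a\le r^{r/2}$ by Hadamard's inequality. Therefore
\[
2^{q-1}\le(\sqrt n/\rho)^n=(256\,n^{7/2}M^2)^n\le2^{4nL},
\]
which contradicts the choice of $q$.

{\it Step 2: deleting a coordinate.} There are $\lfloor N/q\rfloor$ disjoint blocks.
By Step 1, some coordinate $i$ collapses on at least $\lfloor N/q\rfloor/n$ of them.
Keep only the first index of each of these blocks. If $k<j$ are kept, then
$y_j^i\le Z_k^i/R$, and \eqref{eqn:Z} gives
\[
0\le y_j^ip_k^i\le\frac{2M}R=\kappa_{r-1}-\kappa_r .
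\]
Deleting the coordinate $i$ thus changes $\DP{y_j}{p_k}$ by at most
$\kappa_{r-1}-\kappa_r$, and it does not increase $\DP{y_k}{p_k}$. The result is an
$(r-1)$-system. By induction $\lfloor N/q\rfloor\le n(2nq)^{r-1}$, and so
$N\le q\big(n(2nq)^{r-1}+1\big)\le(2nq)^r$.
\end{proof}

\subsection{Convergence results}\label{sub:convergence}
Let $\lambda<0$, so that $u$ is positive and concave. Along a descent path, let
\[
\ell_t(x)=u_t+\DP{\nabla u(\theta_t)}{x-\theta_t}
\]
be the tangent plane of $u$ at $\theta_t$. Then $\ell_t\ge u$ on $\Theta$, and hence
$\ell_t\ge0$ on $\cl$. Since $|\lambda|\B_{\Phi_\lambda}[x:\theta_t]=\ell_t(x)-u(x)$,
the inequality \eqref{eqn:descent} becomes
\begin{equation}\label{eqn:planes}
\ell_t(x)\le\ell_r(x)+|\lambda|(\tau_t-\tau_r)\big(f(x)-f(\theta_t)\big),\qquad r\le t.
\end{equation}
It extends to all $x\in\cl$ by taking limits along segments.

\begin{proposition}[Length of a plateau]\label{prop:plateau}
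Let $\cl$ be a polyhedron of size $n$, let $f$ be admissible, and let $\lambda<0$.
Consider a descent path for any generator. If $S<T$ in $\T$ satisfy $\eps_T>0$,
$\eps_S\le\bar\eps$ and $\eps_S\le(1+\frac1{32n})\eps_T$, then
\[
|\lambda|\,\eps_T\,(T-S)\le640\,Kn\,(20n^3)^n .
\]
\end{proposition}

\begin{proof}
Put $\kappa=\frac1{16n}$ and $\gamma=|\lambda|\eps_T$. Let $x_*$ be one of the points
$x_1,\ldots,x_K$, and let
\[
E=\{t\in\T\cap[S,T):\theta_t\in U(x_*)\}.
\]
These $K$ sets cover $\T\cap[S,T)$. So it suffices to show that
$\gamma|E|\le640n(20n^3)^n$.

{\it Step 1: the tangent planes at reflected points.} Let $m_t=\ell_t(x_*)\ge0$. For
$S\le r\le t\le T$, taking $x=x_*$ in \eqref{eqn:planes} gives
\begin{equation}\label{eqn:m}
\gamma(\tau_t-\tau_r)\le m_r-m_t\le m_r .
\end{equation}
In particular, $m_t$ is positive and decreasing on $\T\cap[S,T)$. Next take
$x=\theta_r$ in \eqref{eqn:planes}. Since $\eps_r-\eps_t\le\frac\kappa2\eps_T$ and
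$\ell_t\ge u$, we obtain
\begin{equation}\label{eqn:pinned}
0\le\ell_t(\theta_r)-u_r\le\frac\kappa2\gamma(\tau_t-\tau_r)\le\frac\kappa2m_r .
\end{equation}
For $r\in E$, define
\[
z_r=2\theta_r-x_*\in\cl,\qquad b_r=\frac{2u_r}{m_r}.
\]
Since $\ell_t$ is affine, $\ell_t(z_r)=2\ell_t(\theta_r)-m_t$. Together with
\eqref{eqn:pinned}, this yields
\begin{equation}\label{eqn:entries}
\frac{\ell_r(z_r)}{m_r}=b_r-1,\qquad
\left|\frac{\ell_t(z_r)}{m_r}-b_r\right|\le\kappa
\quad\text{if }r<t\le T\text{ and }m_t\le\kappa m_r .
\end{equation}
The first identity also shows that $b_r\ge1$.

{\it Step 2: the measure of a cell.} Partition $E$ into the cells
\[
E_{h,l}=\{t\in E:2^{h-1}\le b_t<2^h,\ \kappa^{l+1}<m_t\le\kappa^l\},
\qquad h\ge1,\ l\in\mathbb{Z}.
\]
On $E_{h,l}$ we have $u_t=b_tm_t/2\ge2^{h-2}\kappa^{l+1}$. For any $r\in E_{h,l}$,
\eqref{eqn:m} therefore gives
\[
\gamma\,2^{h-2}\kappa^{l+1}\,|E_{h,l}\cap[r,T)|\le\gamma(\tau_T-\tau_r)\le\kappa^l .
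\]
Taking the supremum over $r\in E_{h,l}$, we get
\begin{equation}\label{eqn:cell}
\gamma|E_{h,l}|\le\frac4\kappa\,2^{-h}.
\end{equation}

{\it Step 3: the number of cells.} Fix $h$. Take $N$ nonempty cells $E_{h,l}$ whose
indices $l$ have the same parity, and choose one time from each. List these times as
$t_1<\cdots<t_N$. Since $m_t$ is decreasing, $m_{t_j}\le\kappa m_{t_k}$ for $j>k$. In
the notation of Lemma~\ref{lem:polyhedra}(i), let
\[
y_j=y(\ell_{t_j}),\qquad p_k=p(z_{t_k})/m_{t_k}.
\]
By \eqref{eqn:entries}, these vectors and the numbers $b_{t_k}$ satisfy the hypotheses
of Lemma~\ref{lem:matrix} with $M=2^h$. As $\log_2(4n)\le2n$, there are at most
\[
2\big(10n^2(h+2n)\big)^n\le2(20n^3)^ne^{h/2}
\]
nonempty cells with first index $h$. Combining this with \eqref{eqn:cell} and
$\sum_{h\ge1}(\sqrt e/2)^h<5$, we conclude that
$\gamma|E|\le\frac{40}\kappa(20n^3)^n=640n(20n^3)^n$.
\end{proof}

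The passage from plateaus to a rate is elementary.

\begin{lemma}\label{lem:sum}
Let $(\eps_t)_{t\in\T}$ be nonnegative and nonincreasing, and let $A,\beta>0$. Suppose
that $\eps_T(T-S)\le A$ whenever $S<T$, $\eps_T>0$ and $\eps_S\le(1+\beta)\eps_T$. Then
$t\eps_t\le(1+\beta^{-1})(A+\delta\eps_0)$ for all $t\in\T$.
\end{lemma}

\begin{proof}
Assume $\eps_t>0$. For $j\ge0$, put $a_j=(1+\beta)^j\eps_t$ and
$I_j=\{s\in\T\cap[0,t):a_j\le\eps_s<a_{j+1}\}$. If $I_j$ is nonempty, then
$a_j\le\eps_0$ and the diameter of $I_j$ is at most $A/a_j$. Hence
$|I_j|\le A/a_j+\delta\le(A+\delta\eps_0)/a_j$. The sets $I_j$ partition
$\T\cap[0,t)$, so the claim follows by summing over $j$.
\end{proof}

We can now state the main theorem. Put
\[
C_n=2^{15}n^2(20n^3)^n .
\]

\begin{theorem}[Generator-free rate on polyhedra]\label{thm:main}
Let $\cl$ be a polyhedron of size $n$, let $f$ be an admissible objective, and let $K$
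and $\bar\eps$ be as in Lemma~\ref{lem:polyhedra}. Let $\lambda<0$ and let $\varphi$ be
any generator.
\begin{enumerate}
\item[(i)] Every global solution of \eqref{eqn:flow} with
$f(\theta_0)-f_*\le\bar\eps$ satisfies
\[
f(\theta_t)-f_*\le\frac{KC_n}{|\lambda|\,t}\qquad\text{for all }t>0.
\]
\item[(ii)] If $\varphi$ is steep, then every maximal solution of \eqref{eqn:flow},
from any initial point, is global and satisfies
\[
\limsup_{t\to\infty}\ t\,\big(f(\theta_t)-f_*\big)\le\frac{KC_n}{|\lambda|}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:plateau} and Lemma~\ref{lem:sum} with
$\beta=\frac1{32n}$. Since $1+\beta^{-1}\le33n$ and $33\cdot640\le2^{15}$, every
descent path with $\eps_0\le\bar\eps$ satisfies
\begin{equation}\label{eqn:master}
t\eps_t\le\frac{KC_n}{|\lambda|}+33n\,\delta\,\eps_0,\qquad t\in\T.
\end{equation}
By Lemma~\ref{lem:paths}, the case $\delta=0$ gives (i). For (ii),
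Lemma~\ref{lem:steep} shows that the solution is global and that
$\eps_{t_0}\le\bar\eps$ for some $t_0$. Now apply (i) to $(\theta_{t_0+t})_{t\ge0}$.
\end{proof}

\begin{theorem}[The rate in discrete time]\label{thm:discrete}
In the setting of Theorem~\ref{thm:main}, let $(\theta_{k\delta})_{k\ge0}$ be a sequence
in $\Theta$ which satisfies either \eqref{eqn:explicit} under the condition
\eqref{eqn:step}, or \eqref{eqn:implicit} with any $\delta>0$. If
$f(\theta_0)-f_*\le\bar\eps$, then
\[
f(\theta_{k\delta})-f_*\le\frac1k\left(\frac{KC_n}{|\lambda|\delta}
+33n\big(f(\theta_0)-f_*\big)\right),\qquad k\ge1.
\]
If $\varphi$ is steep, then
$\limsup_{k\to\infty}k(f(\theta_{k\delta})-f_*)\le KC_n/(|\lambda|\delta)$ for every
initial point.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:paths} and \eqref{eqn:master}. For the
second, apply the first to the sequence restarted at step $k_0$. Then let
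$k_0\to\infty$, using Lemma~\ref{lem:steep}.
\end{proof}

We next show that the order of the rate is optimal and that the sign of $\lambda$
matters.

\begin{proposition}[Optimality of the order $1/t$]\label{prop:sharp}
Let $\cl$ be a polytope and let $\lambda<0$. There are a steep generator and an affine
objective such that every global solution of \eqref{eqn:flow} has
$\liminf_{t\to\infty}t(f(\theta_t)-f_*)>0$.
\end{proposition}

\begin{proof}
In terms of $u$, the flow is
\begin{equation}\label{eqn:flow.u}
\ddt\nabla u(\theta_t)=|\lambda|\,u(\theta_t)\nabla f(\theta_t).
\end{equation}
After rescaling time we may thus take $\lambda=-1$. Write
$\Theta=\{a_1>0,\ldots,a_m>0\}$, with one affine function for each facet. Let
$u=(a_1\cdots a_m)^{1/m}$ and $f=a_1$, so that $f_*=0$.

For $\xi\ne0$, the numbers $\sigma_i=\DP{\nabla a_i}{\xi}/a_i(\theta)$ take both signs,
because $\Theta$ is bounded. If $\bar\sigma$ is their mean, then
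\[
\xi^\top G_{-1}(\theta)\,\xi=\frac1m\sum_i(\sigma_i-\bar\sigma)^2
\ge\frac{(\max_i\sigma_i-\min_i\sigma_i)^2}{2m}>\frac{\sigma_1^2}{2m}.
\]
So $\varphi=-\log u$ is a generator. For fixed $x\in\Theta$,
\[
u(\theta)+\DP{\nabla u(\theta)}{x-\theta}
=\frac{u(\theta)}m\sum_i\frac{a_i(x)}{a_i(\theta)}
\ge\frac{\min_ia_i(x)}m\left(\frac{\max_ia_i(\theta)}{\min_ia_i(\theta)}\right)^{1/m}.
\]
No point lies on all facets, so this tends to infinity at the boundary, and $\varphi$ is
steep. Finally, taking $\xi=\dot\theta_t$ gives
$-\dot\eps_t\ge(\dot\eps_t/\eps_t)^2/(2m)$. Hence $-\dot\eps_t\le2m\eps_t^2$, and
$\eps_t\ge(\eps_0^{-1}+2mt)^{-1}$.
\end{proof}

\begin{example}[Nonnegative $\lambda$]\label{eg:positive}
Let $\lambda\ge0$, $\Theta=(0,\infty)$, $f(\theta)=\theta$ and
$\varphi(\theta)=\theta^{-a}$ with $a>0$. This generator is steep, and
$G_\lambda\ge\varphi''=a(a+1)\theta^{-a-2}$. Hence $\ddt\theta_t^{-a-1}\le1/a$, and the
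error decays no faster than $t^{-1/(a+1)}$. Thus Theorem~\ref{thm:main} has no analogue
for general generators when $\lambda\ge0$.
\end{example}

\begin{example}[Gradient flows on the simplex]
The flows built from the Dirichlet transport in \cite[Section 5]{KWR24} correspond to
$\lambda=-1$ on the simplex with $n$ vertices, regarded as an open subset of its affine
hull. Theorem~\ref{thm:main}(ii) gives the rate $O(1/t)$ for each of them whose generator
is steep, and for every convex differentiable objective. The equal-weighted generator is
steep by the proof of Proposition~\ref{prop:sharp}. The diversity-weighted generator has
$u(p)=(\sum_i(p^i)^\alpha)^{1/\alpha}$ and $\partial_iu=(u/p^i)^{1-\alpha}$, so it is
steep for $0<\alpha<1$.
\end{example}

\section{Slow convergence on other domains}\label{sec:slow}

We now show that polyhedrality is necessary. On any other bounded domain, there is a line
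of linear functions whose minimizers keep changing. We make the flow follow these
minimizers in a region where $u$, and hence the speed of the clock $\tau_t$, is very small.
The first step is to construct steep generators which are small wherever their gradient is
large.

\begin{lemma}\label{lem:generator}
Let $\Theta$ be bounded and let $\beta_3,\beta_4,\ldots$ be positive numbers. There is a
smooth function $u:\Theta\to(0,\infty)$ with negative definite Hessian such that
$|\nabla u|\to\infty$ at $\partial\Theta$ and
\begin{equation}\label{eqn:small}
|\nabla u(\theta)|\ge j-1\quad\Longrightarrow\quad u(\theta)\le\beta_j\qquad(j\ge3).
\end{equation}
\end{lemma}

\begin{proof}
We begin with Lieberman's regularized distance \cite{L85}. The function
\[
D(x)=\min_{|\xi|=1}\max_{z\in\cl}\DP{\xi}{z-x}
\]
is concave and $1$-Lipschitz on $\R^d$, positive on $\Theta$, and zero on $\partial\Theta$.
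Let $\varrho$ be a smooth probability density supported in $\{|z|\le\frac12\}$, and put
\[
H(x,r)=\int D(x-rz)\varrho(z)\,\mathrm{d}z-r,\qquad(x,r)\in\R^d\times\R .
\]
Then $H$ is jointly concave, $1$-Lipschitz in $x$, and smooth where $r>0$. Also
$H(x,r')-H(x,r)\le-\frac12(r'-r)$ for $r'>r$. So $H(x,\cdot)$ has a unique zero $w(x)$,
which has the sign of $D(x)$ and is $2$-Lipschitz in $x$. The function $w$ is concave,
since its hypograph is $\{H\ge0\}$. It is smooth on $\Theta$ by the implicit function
theorem.

Choose $R$ so that $Q(x)=R^2-|x|^2$ is positive on $\cl$, and let $v=c_0\,wQ/(w+Q)$ with
$c_0>0$. The map $(w,Q)\mapsto wQ/(w+Q)$ is concave on $(0,\infty)^2$, with partial
derivatives in $(0,1)$. Hence $v$ is smooth and positive on $\Theta$, has negative definite
Hessian, and tends to zero at $\partial\Theta$. For small $c_0$ we also have
$|\nabla v|\le1$. Fixing $x\in\Theta$, the inequality
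$v(x)\le v(\theta)+|\nabla v(\theta)|\operatorname{diam}\Theta$ shows that $|\nabla v|$ is
bounded away from zero near $\partial\Theta$.

Choose $\alpha_k>0$, $k\ge1$, with $\alpha_{k+1}\le\alpha_k/2$ and
$(k+1)\alpha_k\le\beta_{k+2}$. Define
\[
\chi(r)=\sum_{i\ge1}\alpha_i\big(1-e^{-r/\alpha_i}\big),\qquad u=\chi\circ v .
\]
The function $\chi$ is smooth, positive and concave on $(0,\infty)$, with $\chi'>0$ and
$\chi'(0+)=\infty$. So $u$ has negative definite Hessian, and
$|\nabla u|=\chi'(v)|\nabla v|\to\infty$ at $\partial\Theta$. If $r\ge\alpha_k$, then
$\chi'(r)\le k+\sum_{i\ge1}e^{-2^i}<k+1$. Thus $|\nabla u(\theta)|\ge k+1$ implies
$v(\theta)<\alpha_k$, and then
\[
u(\theta)\le k\,v(\theta)+\sum_{i>k}\alpha_i\le(k+1)\alpha_k\le\beta_{k+2}.
\]
This is \eqref{eqn:small} with $j=k+2$.
\end{proof}

We will use the following theorem of Klee \cite{K59}: a compact convex subset of $\R^d$,
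$d\ge2$, is a polytope if its orthogonal projection onto every two-dimensional subspace is
a polytope.

\begin{theorem}[No rate outside polytopes]\label{thm:slow}
Suppose that $\Theta$ is bounded and $\cl$ is not a polytope. Then there is an affine
objective $f$ with the following property. For every $\lambda<0$ and every function
$\omega$ with $\omega(t)\to0$ as $t\to\infty$, there are a steep generator and a global
solution of \eqref{eqn:flow} such that
\[
f(\theta_t)-f_*\ge\omega(t)\qquad\text{for all sufficiently large }t .
\]
\end{theorem}

\begin{proof}
Necessarily $d\ge2$. By Klee's theorem, the projection of $\cl$ onto some two-dimensional
subspace $V$ is not a polygon. For $\xi\in V$, let $F(\xi)$ be the set of minimizers of
$\DP{\xi}{\cdot}$ on $\cl$. We claim that there are orthonormal vectors $a,c\in V$ with
\begin{equation}\label{eqn:faces}
F(c)\cap F(a+sc)=\emptyset\qquad\text{for all }s\ge0 .
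\end{equation}
Suppose not. For each unit vector $c\in V$ and each of the two unit vectors $a\in V$
orthogonal to it, some point then lies in both $F(c)$ and $F(a+sc)$ for some $s\ge0$. This
point lies in $F(\xi)$ for every nonnegative combination $\xi$ of $c$ and $a+sc$. So for
all $\xi\in V$ near $c$, the set $F(\xi)$ contains one of two fixed points. By compactness
of the unit circle, some finite subset of $\cl$ meets every $F(\xi)$. The projection of
$\cl$ is then the convex hull of the projection of this finite set, a contradiction.

Fix $a$ and $c$ as in \eqref{eqn:faces}. For integers $j\ge3$, put
\[
f=\DP{c}{\cdot}-\min_{\cl}\DP{c}{\cdot},\qquad
g_j=\DP{a+jc}{\cdot}-\min_{\cl}\DP{a+jc}{\cdot}.
\]
The functions $f$ and $g_j$ are nonnegative on $\cl$ and have no common zero there. Hence
$f+g_j\ge2\gamma_j$ on $\cl$ for some $\gamma_j>0$. Note that $f_*=0$.

By \eqref{eqn:flow.u} we may assume that $\lambda=-1$. Choose $T_j\ge j$ such that
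$\omega(t)\le\gamma_{j+1}$ for $t\ge T_j$. Let $u$ be given by Lemma~\ref{lem:generator}
with $\beta_j=\min\{\gamma_j,1/T_j\}$. Then $\varphi=-\log u$ is a steep generator. Since
$\nabla u$ maps $\Theta$ onto $\R^d$, we can choose $\theta_0$ with
$\nabla u(\theta_0)=a$. By Lemma~\ref{lem:steep} the solution is global and
$\tau_t\to\infty$. By \eqref{eqn:flow.u},
\[
\nabla u(\theta_t)=a+\tau_tc,\qquad\text{so that}\qquad|\nabla u(\theta_t)|\ge\tau_t .
\]
Define $t_j$ by $\tau_{t_j}=j$. For $j\ge3$, \eqref{eqn:small} gives
$\dot\tau_t=u_t\le\beta_j$ on $[t_{j-1},t_j]$. Therefore $t_j\ge1/\beta_j\ge T_j$.

The tangent plane $\ell_{t_j}$ has gradient $a+jc$ and is nonnegative on $\cl$. Evaluating
it at a point of $F(a+jc)$ gives $g_j(\theta_{t_j})\le u_{t_j}\le\gamma_j$. It follows that
$f(\theta_{t_j})\ge\gamma_j$. For $j\ge3$ and $t\in[t_j,t_{j+1}]$, we conclude that
\[
f(\theta_t)\ge f(\theta_{t_{j+1}})\ge\gamma_{j+1}\ge\omega(t).\qedhere
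\]
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:slow} leave no intermediate behavior.

\begin{corollary}[A characterization of polytopes]\label{cor:dichotomy}
Let $\Theta$ be bounded and let $\lambda<0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cl$ is a polytope.
\item[(ii)] For every steep generator and admissible objective, every global solution of
\eqref{eqn:flow} satisfies $f(\theta_t)-f_*=O(1/t)$.
\item[(iii)] There is a positive function $\omega(t)\to0$ such that, for every steep
generator and affine objective, every global solution satisfies
$f(\theta_t)-f_*=O(\omega(t))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i)
fails, then Theorem~\ref{thm:slow}, applied to $\sqrt\omega$, rules out (iii).
\end{proof}

\section{Mirror descent with exponentially concave barriers}\label{sec:barriers}

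When $\lambda=0$, the dynamics \eqref{eqn:flow}, \eqref{eqn:explicit} and
\eqref{eqn:implicit} are the mirror flow, mirror descent and the Bregman proximal point
method. By Example~\ref{eg:positive}, the rate $O(1/t)$ requires an assumption on the
generator. Following \cite{DMT26}, we assume that $e^{-\varphi/\nu}$ is concave for some
$\nu>0$. Under this assumption, \cite{DMT26} obtains the rate $O(\log t/t)$ for convex
objectives, with no logarithm for linear ones. On a polyhedron, we show that the logarithm
eventually disappears for every admissible objective. This does not follow from
Theorem~\ref{thm:main}, whose constant diverges as $\lambda\to0$, but the same
factorization applies.

\begin{theorem}[Removing the logarithm on polyhedra]\label{thm:barrier}
Let $\cl$ be a polyhedron of size $n$ and let $f$ be admissible. Let $\lambda=0$, and let
$\varphi$ be a generator such that $e^{-\varphi/\nu}$ is concave. Then every descent path
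with $f(\theta_0)-f_*\le\bar\eps$ satisfies
\begin{equation}\label{eqn:barrier}
t\,\big(f(\theta_t)-f_*\big)\le2^{n+4}n^2\nu+2^{n+2}\delta\big(f(\theta_0)-f_*\big),
\qquad t\in\T .
\end{equation}
Every descent path, from any initial point, satisfies
\[
\limsup_{t\to\infty}\ t\,\big(f(\theta_t)-f_*\big)\le2^{n+4}n^2\nu .
\]
\end{theorem}

\begin{proof}
In this proof, let
\[
s_t=\frac{\varphi(\theta_t)}\nu,\qquad
\ell_t(x)=1-\frac1\nu\DP{\nabla\varphi(\theta_t)}{x-\theta_t}.
\]
The function $\ell_t$ is a positive multiple of a tangent plane of $e^{-\varphi/\nu}$, so it
is nonnegative on $\cl$. We have $\tau_t=t$ and
$\frac1\nu\B_\varphi[x:\theta_t]=\frac1\nu\varphi(x)-s_t+\ell_t(x)-1$. Thus
\eqref{eqn:descent}, extended to $\cl$ as before, reads
\begin{equation}\label{eqn:planes.0}
\ell_t(x)\le\ell_r(x)+s_t-s_r+\frac{t-r}\nu\big(f(x)-f(\theta_t)\big),
\qquad r\le t,\ x\in\cl .
\end{equation}

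Assume that $\eps_0\le\bar\eps$, and let $S<T$ satisfy $\eps_T>0$ and $\eps_S\le2\eps_T$.
Consider $S\le r<t\le T$, and choose $x_*\in X_*$ with $\theta_r\in U(x_*)$. Then
$0\le\ell_r(2\theta_r-x_*)=2-\ell_r(x_*)$. So \eqref{eqn:planes.0} with $x=x_*$ gives
\begin{equation}\label{eqn:growth}
\frac{\eps_T(t-r)}\nu\le s_t-s_r+2 .
\end{equation}
Now use $\B_\varphi[\theta_r:\theta_t]\ge0$ for a lower bound, and \eqref{eqn:planes.0} with
$x=\theta_r$, together with \eqref{eqn:growth}, for an upper bound. This gives
\begin{equation}\label{eqn:linear}
1+(s_t-s_r)\le\ell_t(\theta_r)\le3+2(s_t-s_r).
\end{equation}

Let $\sigma=8n^2\nu/\eps_T$, and suppose that $T-S\ge2^n(\sigma+\delta)$. Then
$\T\cap[S,T]$ contains times $t_0<\cdots<t_{2^n}$ with gaps at least $\sigma$. For $k<j$,
put $\Delta_{kj}=s_{t_j}-s_{t_k}$. By \eqref{eqn:growth}, $\Delta_{kj}\ge6n^2$. Let
$y_j=y(\ell_{t_j})$ and $p_k=p(\theta_{t_k})$ be as in Lemma~\ref{lem:polyhedra}(i), so that
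$\DP{y_j}{p_j}=1$. By \eqref{eqn:linear}, each pair $k<j$ can be given a color
$i\in\{1,\ldots,n\}$ such that $y_j^ip_k^i\ge\Delta_{kj}/n$.

Suppose that $k<j<l$ and that the pairs $(k,j)$ and $(j,l)$ have the same color $i$. Then
\[
\frac{\Delta_{kj}\Delta_{jl}}{n^2}\le(y_j^ip_k^i)(y_l^ip_j^i)
=(y_j^ip_j^i)(y_l^ip_k^i)\le3+2(\Delta_{kj}+\Delta_{jl}).
\]
With $\Delta=\max\{\Delta_{kj},\Delta_{jl}\}\ge6$, this gives $6\Delta\le3+4\Delta$, which is
false. We finish with a labeling argument in the manner of Erd\H{o}s and Szekeres
\cite{ES35}. Let $I_j$ be the set of colors of the pairs $(k,j)$ with $k<j$. By what we have
just shown, the color of $(k,j)$ lies in $I_j\setminus I_k$. So $I_0,\ldots,I_{2^n}$ are
$2^n+1$ distinct subsets of $\{1,\ldots,n\}$, a contradiction.

Hence $\eps_T(T-S)\le2^n(8n^2\nu+\delta\eps_0)$, and Lemma~\ref{lem:sum} with $\beta=1$ gives
\eqref{eqn:barrier}. For an arbitrary initial point, $\eps_t\to0$ by \eqref{eqn:classical}.
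Applying \eqref{eqn:barrier} to the path restarted at later and later times proves the last
claim.
\end{proof}

Theorem~\ref{thm:barrier} is not a uniform improvement over the whole class of problems in
\cite{DMT26}, for which that paper shows its rate to be tight. It requires a polyhedral
domain, and its bound takes effect once the error is below the threshold $\bar\eps$, which
depends on $f$ and $\Theta$.

\section{Discussion and future directions}\label{sec:discussion}

For negative curvature and a bounded domain, we have shown that the shape of the domain
decides whether conformal mirror descent has a rate common to all steep generators. On
polytopes the rate is $1/t$, and elsewhere there is none. We close with some related work and
open questions.

The closest precedent for this dichotomy is due to Pauwels \cite{P23}. He considers a Legendre
function $h$ which is continuous on its compact domain, and proves that $\theta_k\to x$ always
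implies $\B_h[x:\theta_k]\to0$ exactly when the domain is a polytope. That result concerns
convergence of iterates rather than rates. Azizian, Iutzeler, Malick and Mertikopoulos
\cite{AIMM22} obtain rates at boundary solutions in terms of the local growth of the Bregman
divergence, about which we assume nothing. For particular metrics, a $1/t$ rate can come from
a pointwise \L ojasiewicz inequality, as in the analysis of softmax policy gradient by Mei,
Xiao, Szepesv\'ari and Schuurmans \cite{MXSS20}. That route is not available for all
generators, since concavity puts no pointwise bound on $\nabla^2u$.

L\'eger and Aubin-Frankowski \cite{LA23} prove $O(1/k)$ rates for gradient descent with a
general cost, including logarithmic divergences. They assume that the objective is $c$-concave
and cross-convex, and their bound contains the cost evaluated at a minimizer. It would be
interesting to know whether this term can be removed on polyhedra for other costs.

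Our constants are large, and we have not determined their optimal dependence on $n$. We also do
not know whether the factor $K$ is needed in Theorem~\ref{thm:main}. It is absent from
Theorem~\ref{thm:barrier}. Finally, for $\lambda<0$ we give no bound on the time needed to reach
the threshold $\bar\eps$. Bregman methods can remain near a nonoptimal boundary point for a long
time \cite{CLS24}, so we expect such a bound to involve both the generator and the initial point.

\end{document}
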